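# Convex Semi-Infinite Optimization under Discretization: Support Constraints and the Probability of Lipschitz Stability

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many constraints support the solution of a finely discretized convex semi-infinite program in $\mathbb R^n$. The index set is any compact metric space. The constraints satisfy the Slater condition, are $C^2$ in the decision variable and, together with these derivatives, are merely continuous in the index. The objective receives a random linear perturbation and its nonsmooth part, if any, a random translation; these have a joint density. Discretizations are chosen independently of them and may contain vanishing $C^2$ errors. We prove that the number of support constraints has, for all objectives, a limit law independent of the discretization if and only if the multipliers of the constraint system agree almost everywhere on tangential curvature. This condition holds for affine constraints and for almost every right-hand side, and the law is given by an explicit determinant. Under it, for finite-valued objectives, all discretizations are Lipschitz stable under convex function perturbations with the same limiting probability. No $C^2$ approximation of the constraint system, finite or infinite, does better.

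**Keywords** Convex programming · Semi-infinite optimization · Discretization · Lipschitz stability · Extended Nürnberger condition · Support constraints

## 1 Introduction

Let $T$ be a nonempty compact metric space and let $g_t:\mathbb R^n\to\mathbb R$, $t\in T$. We assume throughout:

- **(A1)** Each $g_t$ is convex and $C^2$, and $g_t(x)$, $\nabla g_t(x)$, $\nabla^2g_t(x)$ are continuous in $(x,t)$.
- **(A2)** (Slater condition) Some $\hat x$ satisfies $g_t(\hat x)<0$ for all $t\in T$.

Let $f:\mathbb R^n\to\mathbb R$ be convex and $C^2$, and let $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. For $\theta=(c,y)\in\mathbb R^{2n}$ consider

$$(\mathrm{CSI})_\theta:\quad \min\ f(x)+\psi(x-y)-\langle c,x\rangle\quad\text{subject to } x\in C:=\{x\mid g_t(x)\le0,\ \forall t\in T\}.$$

If $\psi=0$, then $y$ plays no role. A *KKT point* is a triple $(x,u,\lambda)$ in which $x\in C$, $u\in\partial\psi(x-y)$, $\lambda$ is a finite nonnegative measure on the indices active at $x$, and

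$$c=\nabla f(x)+u+\int\nabla g_t(x)\,d\lambda(t).$$

The *support number* $s(\theta)$ is the least cardinality of $\operatorname{supp}\lambda$ over all KKT points, and $+\infty$ if there is none. By Carathéodory's theorem, it is at most $n$ when finite.

This number governs Lipschitz stability. Huy and Yao [1] proved that, under the Slater condition, $s=n$ makes the solution map pseudo-Lipschitz with respect to all convex perturbations of the data, measured by function values alone. They extended a theorem of Cánovas, Klatte, López and Parra [2] on canonical perturbations. The hypothesis goes back to Nürnberger [3] and is called the extended Nürnberger condition in [4]. These results leave open how often it holds, especially for the problems that are solved in practice, in which $T$ is replaced by a finite set.

An *approximation* of the constraint system consists of a compact metric space $\hat T\supset T$, an extension of $(g_t)$ to $\hat T$ satisfying (A1), and compact sets $T_N\subset\hat T$ converging to $T$ in the Hausdorff distance. It is a *discretization* if each $T_N$ is finite. Ordinary meshes correspond to $\hat T=T$, while a larger $\hat T$ permits errors in the constraints. The sets $T_N$ do not depend on $\theta$. Objects belonging to $T_N$ carry the subscript $N$.

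The literature on discretization is mainly concerned with the convergence of values and solutions [5, 6]. The support number behaves differently: one active index can split into several mesh points, and $s_N(\theta)$ usually has no limit. In scenario optimization, this number controls the violation probability [7, 8], and exact relations between the two are known [9]. Those relations do not compute its distribution from the data of the program.

Our goal is to show that this distribution is asymptotically an invariant of the semi-infinite program. For almost every $\theta$ admitting a KKT point, $x$ and $u$ are unique and differentiable in $\theta$, and we put

$$K(\theta):=\frac{\partial u}{\partial c}+\Big(\nabla^2f(x)+\int\nabla^2g_t(x)\,d\lambda(t)\Big)\frac{\partial x}{\partial c}.\tag{1}$$

Let $\theta$ have a density concentrated on such parameters. Under a condition (U) on the constraint system alone, we prove that *every* discretization satisfies

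$$\sum_{k=0}^n\mathbb P\{s_N(\theta)=k\}\,z^k\ \longrightarrow\ \mathbb E\det\big(K(\theta)+z(I-K(\theta))\big).\tag{2}$$

Condition (U) holds for almost every right-hand side. It is also necessary for the limit law to be independent of the discretization for all objectives. No differentiability in $t$, reduction ansatz, strict complementarity, second-order condition or regularity of the mesh is assumed. Under (U), and for finite $\psi$, the discretized program is therefore Lipschitz stable with limiting probability $\mathbb E\det(I-K)$.

One case of (2) is classical. For affine constraints, $f=\frac12\|\cdot\|^2$ and $\psi=0$, it amounts to the local Steiner formula and the weak continuity of support measures [10, Chap. 4]. Related formulas appear in [11, 12], and the identity between the dimension of a face and the divergence of the projection is used in [13]. We borrow from convex geometry the parametrization of normal bundles by projections and the averaging over translations. For curved constraints, however, the support number is not a function of the feasible set, and those continuity theorems do not apply. The additional ingredient is an exact determinant identity for finite programs (Lemma 3.1), in which one can pass to weak limits.

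Section 2 contains auxiliary results and introduces (U). Section 3 proves the limit law and its converse, and gives examples. Section 4 applies them to Lipschitz stability.

## 2 Preliminaries and Auxiliary Results

Matrix inequalities are meant in the positive semidefinite order. We use four standard facts.

- **(F1)** Projections onto closed convex sets and proximal mappings are nonexpansive gradients of convex functions. They are differentiable almost everywhere, and their derivatives are symmetric and lie between $0$ and $I$.
- **(F2)** Subdifferentials of proper lower semicontinuous convex functions are maximal monotone. A maximal monotone mapping has convex values, and its domain lies between a convex set and the closure of that set [14, Chap. 12].
- **(F3)** If $\Phi:\mathbb R^m\to\mathbb R^m$ is locally Lipschitz and $h\ge0$ is measurable, then $\int h\,|\det D\Phi|=\int\sum_{\omega\in\Phi^{-1}(\theta)}h(\omega)\,d\theta$. Null sets and the set $\{\det D\Phi=0\}$ have null images, and almost every fiber is countable [15, Chap. 3].
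- **(F4)** If nonexpansive maps $X_N:\mathbb R^n\to\mathbb R^n$ converge locally uniformly to $X$, then each minor of $DX_N$ converges weak\* in $L^\infty$ to the corresponding minor of $DX$ [16, Theorem 8.20].

Let $X(w)$ be the projection of $w\in\mathbb R^n$ onto $C$, and let $P(w):=DX(w)$ where it exists. Denote by $\Lambda(w)$ the set of finite nonnegative measures $\lambda$ on the indices active at $X(w)$ such that

$$w-X(w)=\int\nabla g_t(X(w))\,d\lambda(t).$$

It is nonempty by (A2) and the KKT theorem [1, Lemma 3.1]. Put

$$H(w,\lambda):=\int\nabla^2g_t(X(w))\,d\lambda(t).$$

For any approximation there is $\rho>0$ with $g_t(\hat x)\le-\rho$ on $T\cup T_N$ for all large $N$. We discard the other $N$. Statements about approximations include the constant one, $T_N=T$.

**Lemma 2.1** *For any approximation, $X_N\to X$ locally uniformly, and the measures in $\Lambda_N(w)$ have uniformly bounded mass for bounded $w$. If $w_N\to w$ and $\lambda_N\in\Lambda_N(w_N)$, then each weak\* cluster point $\lambda$ of $(\lambda_N)$ belongs to $\Lambda(w)$, and $H_N(w_N,\lambda_N)\to H(w,\lambda)$ along the corresponding subsequence.*

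*Proof* Cluster points of sequences $x_N\in C_N$ lie in $C$. The strictly feasible points are dense in $C$, and each of them lies in $C_N$ for large $N$. Thus $C_N\to C$ and $X_N\to X$ pointwise. By nonexpansiveness, the convergence is locally uniform. For $\lambda\in\Lambda_N(w)$, convexity gives

$$-\rho\lambda(T_N)\ge\int g_t(\hat x)\,d\lambda\ge\langle w-X_N(w),\hat x-X_N(w)\rangle,$$

which bounds the mass. A cluster point $\lambda$ is carried by $T$ and satisfies $\int g_t(X(w))\,d\lambda=0$, so it is carried by the active indices. The remaining assertions follow from (A1). □

**Lemma 2.2** *If $P=P(w)$ exists and $\lambda\in\Lambda(w)$, then $0\preceq PH(w,\lambda)P\preceq P-P^2$.*

*Proof* Fix $a\in\mathbb R^n$ and write $x=X(w)$, $x_\tau=X(w+\tau a)$. The function $e(w)=\frac12\|w-X(w)\|^2$ has gradient $w-X(w)$. Hence

$$e(w+\tau a)-e(w)-\tau\langle w-x,a\rangle=\tfrac{\tau^2}2\langle(I-P)a,a\rangle+o(\tau^2).$$

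Expanding the square instead, we find that the left side equals $-\langle w-x,x_\tau-x\rangle+\frac{\tau^2}2\|(I-P)a\|^2+o(\tau^2)$. Therefore

$$\langle w-x,x_\tau-x\rangle=-\tfrac{\tau^2}2\langle(P-P^2)a,a\rangle+o(\tau^2).$$

Since $x_\tau$ is feasible,

$$0\ge\int g_t(x_\tau)\,d\lambda=\langle w-x,x_\tau-x\rangle+\tfrac{\tau^2}2\langle H(w,\lambda)Pa,Pa\rangle+o(\tau^2).$$

This proves the upper bound. The lower bound follows from convexity. □

**Definition 2.1** The constraint system satisfies *condition* (U) if, for almost every $w$, the matrix $P(w)H(w,\lambda)P(w)$ is the same for all $\lambda\in\Lambda(w)$.

Thus different multipliers must report the same curvature in the directions in which the projection moves.

To show that (U) is typical, take a sequence $(\beta_j)$ dense in the unit ball of $C(T)$ and independent standard normal variables $\gamma_j$. Let $\mu$ be the law of $\sum_j2^{-j}\gamma_j\beta_j$. It charges every nonempty open subset of $C(T)$.

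**Lemma 2.3** *Let $O\subset C(T)$ be open and convex. Let $V:\mathbb R^n\times O\to\mathbb R$ be Borel in $w$, and convex and continuous in $\beta$. Then, for $\mu$-almost every $\beta\in O$, the function $V(w,\cdot)$ has a unique subgradient at $\beta$ for almost every $w$.*

*Proof* The left and right derivatives of $V(w,\cdot)$ along $\beta_j$ are jointly measurable in $(w,\beta)$. For fixed $w$, they differ at only countably many points of each line parallel to $\beta_j$. By Fubini's theorem, they agree for all $j$ at almost every $(w,\beta)$. There any two subgradients agree on every $\beta_j$, and so coincide. □

**Proposition 2.1** *Condition* (U) *holds if all $g_t$ are affine, or if $\Lambda(w)$ is a singleton for almost every $w$. The latter is true of the system $g_t(x)+\beta(t)\le0$, $t\in T$, for $\mu$-almost every $\beta$ for which this system satisfies the Slater condition.*

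*Proof* The first assertion is immediate. On the open convex set of those $\beta$ that satisfy the Slater condition, put

$$V(w,\beta)=\min\{\tfrac12\|x-w\|^2\mid g_t(x)+\beta(t)\le0,\ \forall t\in T\}.$$

This function is continuous in $w$. It is convex and locally bounded in $\beta$, hence continuous in $\beta$. Every multiplier is a subgradient in $\beta$, so Lemma 2.3 applies. □

We next parametrize the KKT points. Let $Y$ be the proximal mapping of $\psi$, so that $u\in\partial\psi(\xi)$ if and only if $\xi=Y(\xi+u)$. Define

$$\Phi(v,w):=\big(v-Y(v)+\nabla f(X(w))+w-X(w),\ X(w)-Y(v)\big).$$

The KKT points at $\theta$ are exactly the triples $(X(w),v-Y(v),\lambda)$ with $\Phi(v,w)=\theta$ and $\lambda\in\Lambda(w)$. One recovers $(v,w)$ from

$$v=x-y+u,\qquad w=x+c-u-\nabla f(x).\tag{3}$$

Let $\mathcal D$ be the interior of $\Phi(\mathbb R^{2n})$.

**Lemma 2.4** *The following statements hold.*

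(a) *Almost every $\theta$ admitting a KKT point belongs to $\mathcal D$.*

(b) *Given an approximation and a compact set $\Theta\subset\mathcal D$, there is a bounded set $W$ such that $\emptyset\ne\Phi_N^{-1}(\theta)\subset W$ for all $\theta\in\Theta$ and all large $N$.*

(c) *For almost every $\theta\in\mathcal D$, the fiber $\Phi^{-1}(\theta)$ is a single point $(v,w)$, at which $DY(v)$ and $DX(w)$ exist and $D\Phi$ is invertible. Every selection of $\Phi^{-1}$ is differentiable at such a $\theta$, with derivative $D\Phi(v,w)^{-1}$.*

*Proof* Let $\Gamma(\theta)$ be the set of pairs $(x,-u)$ arising from KKT points. Its graph is the image of $\operatorname{gph}\partial\psi\times\operatorname{gph}(\nabla f+N_C)$ under the linear bijection

$$(\xi,u,x,q)\mapsto\big((u+q,x-\xi),(x,-u)\big).$$

This bijection preserves the pairing, because $\langle u+q,x\rangle-\langle x-\xi,u\rangle=\langle\xi,u\rangle+\langle x,q\rangle$. Hence $\Gamma$ is maximal monotone, and so is $\Gamma_N$. Assertion (a) follows from (F2), since the boundary of a convex set is null.

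For (b), fix $\bar\theta\in\mathcal D$. Choose finitely many points $\Phi(\omega^j)$ whose convex hull contains a ball of radius $3r>0$ about $\bar\theta$. Put $\theta_N^j=\Phi_N(\omega^j)$, and let $\eta_N^j\in\Gamma_N(\theta_N^j)$ correspond to $\omega^j$. Both sequences converge by Lemma 2.1. For large $N$, the convex hull of the $\theta_N^j$ contains the ball of radius $2r$ about $\bar\theta$. If $\|\theta-\bar\theta\|\le r$, then $\Gamma_N(\theta)\neq\emptyset$ by (F2), and monotonicity gives, for $\eta\in\Gamma_N(\theta)$,

$$r\|\eta\|\le\max_j\langle\theta_N^j-\theta,\eta\rangle\le\max_j\langle\theta_N^j-\theta,\eta_N^j\rangle.$$

The right side is bounded. Now use (3) and the compactness of $\Theta$.

By (F3), almost every $\Gamma(\theta)$ is countable. Being convex, it then has at most one element. The rest of the first sentence of (c) follows from (F1) and (F3). By (b), any selection of $\Phi^{-1}$ is continuous at such a $\theta$. Inverting the first-order expansion of $\Phi$ gives its derivative. □

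For symmetric $n\times n$ matrices $A,B,P,H$ and $z\in\mathbb R$, set

$$M_z(A,B,P,H):=\begin{pmatrix}z(I-B)&I-P-HP+z(A+H)P\\-B&P\end{pmatrix}.$$

The matrix $M_1$ does not depend on $H$. When it is invertible, put

$$K:=\begin{pmatrix}I-B&(A+H)P\end{pmatrix}M_1^{-1}\begin{pmatrix}I\\0\end{pmatrix}.\tag{4}$$

With $A=\nabla^2f(X(w))$, $B=DY(v)$, $P=P(w)$ and $H=H(w,\lambda)$, we have $M_1=D\Phi(v,w)$. By Lemma 2.4(c), (4) is then the matrix (1).

**Lemma 2.5** *Let $A\succeq0$, $0\preceq B\preceq I$ and $0\preceq P\preceq I$.*

(a) *$\det M_1\ge0$.*

(b) *$\det M_z$ is a linear combination of $1$ and the minors of $P$, with coefficients polynomial in $(z,A,B,H)$. It is unchanged if $H$ is replaced by $H+\Delta$ with $P\Delta P=0$.*

(c) *If $M_1$ is invertible, then $\det M_z=\det M_1\det(I+(z-1)K)$. If also $0\preceq PHP\preceq P-P^2$, then all eigenvalues of $K$ lie in $[0,1]$.*

*Proof* (a) Suppose first that $B$ and $P$ have their spectra in $]0,1[$. If $M_1(\alpha,\beta)=0$, then $\zeta:=B\alpha=P\beta$ satisfies $(B^{-1}+P^{-1}-2I+A)\zeta=0$, so $\zeta=\alpha=\beta=0$. Thus $\det M_1$ does not vanish on this convex set of triples $(A,B,P)$. It is positive at $(0,\frac12I,\frac12I)$, and (a) follows by continuity.

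(b) The last $n$ columns of $M_z$ have the form $U+VP$, where $U$, $V$ and the first $n$ columns do not involve $P$. Multilinearity and the Cauchy–Binet formula give the first claim. For the second, note that

$$M_z(0,\gamma)=(\gamma,0)\quad\text{whenever }P\gamma=0.\tag{5}$$

Replacing $H$ by $H+\Delta$ therefore multiplies $M_z$ on the right by $I+Z$, where $Z(\alpha,\beta)=(0,(z-1)\Delta P\beta)$. Since $Z^2=0$, the determinant is unchanged.

(c) The formula follows from $\det(I+UV)=\det(I+VU)$. Let $K\gamma=\kappa\gamma$ with $0\ne\gamma\in\mathbb C^n$, and put $(\alpha,\beta)=M_1^{-1}(\gamma,0)$. Then $\zeta:=B\alpha=P\beta$ and

$$\gamma=(I-B)\alpha+(I-P)\beta+A\zeta,\qquad\kappa\gamma=(I-B)\alpha+(A+H)\zeta.$$

Multiplication by $\zeta^*$ gives $\kappa(a+b)=a+h$, where

$$a=\alpha^*(B-B^2)\alpha+\zeta^*A\zeta\ge0,\qquad b=\beta^*(P-P^2)\beta\ \ge\ h=\zeta^*H\zeta\ge0.$$

If $a+b>0$, then $\kappa\in[0,1]$. Otherwise $(I-B)\zeta=(I-P)\zeta=A\zeta=0$, so $M_1(\zeta,\zeta)=0$ and $\zeta=0$. It follows that $\alpha=\kappa\gamma$ and $\beta=(1-\kappa)\gamma$. If $\kappa\notin\{0,1\}$, then $B\gamma=P\gamma=0$ and $M_1(\gamma,-\gamma)=0$, a contradiction. □

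## 3 The Limit Law of the Support Number

Let $m(w)$ be the least cardinality of the support of a measure in $\Lambda(w)$. The sets $\{m\le k\}$ are closed by Lemma 2.1, so $m$ and $s$ are Borel functions. By Lemma 2.4(c), $s(\theta)=m(w)$ for almost every $\theta=\Phi(v,w)$.

For a finite system, the integer $m(w)$ can be read off from a determinant.

**Lemma 3.1** *Let $T$ be finite. There is a measurable selection $\lambda(w)\in\Lambda(w)$ such that, for almost every $w$, the matrices $P=P(w)$ and $H=H(w,\lambda(w))$ satisfy*

$$\det M_z(A,B,P,H)=z^{\,n-m(w)}\det M_1(A,B,P,H)\quad\text{for all }A,B,z.\tag{6}$$

*Proof* List the subsets of $T$ in order of nondecreasing cardinality. Let $W_J$ be the set of $w$ for which $J$ is the first subset carrying an element of $\Lambda(w)$. These sets partition $\mathbb R^n$ and are Borel by Lemma 2.1.

Let $G(x)$ be the matrix with columns $\nabla g_t(x)$, $t\in J$. For $w\in W_J$, minimality implies that $m(w)=|J|$, that all indices in $J$ are active, and that $G=G(X(w))$ has independent columns. The multiplier carried by $J$ is thus

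$$\ell(w):=(G^{\mathsf T}G)^{-1}G^{\mathsf T}(w-X(w)),$$

and we take it as $\lambda(w)$. For $J=\emptyset$, all terms containing $G$ are omitted.

Let $w\in W_J$ be a density point of $W_J$ at which $X$ is differentiable. The formula for $\ell$ makes sense near $w$ and defines a function differentiable at $w$. The functions

$$w'\mapsto g_t(X(w'))\quad(t\in J),\qquad w'\mapsto w'-X(w')-G(X(w'))\ell(w')$$

vanish on $W_J$, so their derivatives vanish at $w$. This gives

$$G^{\mathsf T}P=0,\qquad I-P-HP=G\,D\ell(w).\tag{7}$$

Let $L$ be the range of $G$. Since $P$ is symmetric, $L\subset\ker P$. By (5), $M_z$ maps $\{0\}\times L$ onto $L\times\{0\}$ in a way independent of $z$. Consider the induced map

$$\mathbb R^{2n}/(\{0\}\times L)\to(\mathbb R^n/L)\times\mathbb R^n.$$

By (7), its first component is $z\,(I-B\ \ \ (A+H)P)$ modulo $L$. Its second component does not depend on $z$. As $\dim(\mathbb R^n/L)=n-m(w)$, (6) follows. □

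The derivatives $P_N$ generally oscillate without converging. The point of (6) is that its left side depends on them only through their minors.

**Proposition 3.1** *Consider a discretization. Let $H(w)\in\{H(w,\lambda)\mid\lambda\in\Lambda(w)\}$ be a measurable selection such that, for almost every $w$ and all choices $\lambda_N\in\Lambda_N(w)$,*

$$P(w)\big[H_N(w,\lambda_N)-H(w)\big]P(w)\to0.\tag{8}$$

*Form $K(\theta)$ with this selection, and define $q_k(\theta)$ by*

$$\sum_{k=0}^nq_k(\theta)z^k=\det\big(K(\theta)+z(I-K(\theta))\big).\tag{9}$$

*Then, for $k=0,\dots,n$ and every $\varphi\in L^1(\mathcal D)$,*

$$\lim_{N\to\infty}\int_{\mathcal D\cap\{s_N=k\}}\varphi\,d\theta=\int_{\mathcal D}\varphi\,q_k\,d\theta.\tag{10}$$

*Proof* Let $H_N=H_N(w,\lambda_N(w))$, with the selection of Lemma 3.1, and let $A_N=\nabla^2f(X_N(w))$. For $z\in[0,1]$, define functions of $(v,w)$ by

$$d_N^z:=\det M_z(A_N,B,P_N,H_N),\qquad d^z:=\det M_z(A,B,P,H).$$

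By Lemma 2.1, all these matrices are locally bounded, uniformly in $N$, and $A_N\to A$ locally uniformly.

*Step 1: $P_N(H_N-H)P_N\to0$ locally in measure.* Let $E(w)$ be the orthogonal projector onto $\ker P(w)$. Since $P_N^2\preceq P_N$, the Frobenius norm satisfies $\|EP_N\|^2\le\operatorname{tr}(EP_N)$. For each bounded measurable set $W$, (F4) gives

$$\int_W\operatorname{tr}(EP_N)\,dw\to\int_W\operatorname{tr}(EP)\,dw=0.$$

Thus $EP_N\to0$ locally in measure. By (8), $(I-E)(H_N-H)(I-E)\to0$ almost everywhere. These two facts prove the claim.

*Step 2: $d_N^z\to d^z$ weak\* in $L^\infty$ on bounded sets.* The difference

$$\det M_z(A,B,P,H')-\det M_z(A,B,P,H)$$

is continuous in its matrix arguments and vanishes when $P(H'-H)P=0$, by Lemma 2.5(b). On compact sets of arguments, it is therefore uniformly small when $P(H'-H)P$ is small. Step 1 and $A_N\to A$ now give

$$d_N^z-\det M_z(A,B,P_N,H)\to0\quad\text{in }L^1_{\rm loc}(\mathbb R^{2n}).$$

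The subtracted term is a linear combination of $1$ and the minors of $P_N$. Its coefficients are locally bounded and do not depend on $N$. By (F4), it converges weak\* to $d^z$ on bounded sets.

*Step 3: the critical set contributes nothing.* By (6) and Lemma 2.5(a), $0\le d_N^z\le d_N^1$. These inequalities pass to weak\* limits, so $d^z=0$ almost everywhere on $\{d^1=0\}$. Elsewhere, $d^z=d^1\det(I+(z-1)K)$ by Lemma 2.5(c).

*Step 4: change of variables.* Let $\varphi$ be continuous with compact support in $\mathcal D$. By Lemma 2.4(b), for large $N$ its support lies in the range of $\Phi_N$, and the functions $\varphi\circ\Phi_N$ vanish outside a fixed bounded set. They converge uniformly to $\varphi\circ\Phi$. Using (F3), Lemma 2.4(c) for $T_N$ and for $T$, and (6), we obtain

$$\int\varphi\,z^{n-s_N}\,d\theta=\int(\varphi\circ\Phi_N)\,z^{n-m_N}d_N^1=\int(\varphi\circ\Phi_N)\,d_N^z$$

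$$\longrightarrow\ \int(\varphi\circ\Phi)\,d^z=\int\varphi\,\det(I+(z-1)K)\,d\theta.$$

Both ends are polynomials in $z$ of degree at most $n$, so their coefficients converge. By (9), the coefficient of $z^{n-k}$ in $\det(I+(z-1)K)$ is $q_k$. This proves (10) for such $\varphi$. Lemmas 2.2 and 2.5(c) give $0\le q_k\le1$, so (10) extends to $L^1(\mathcal D)$ by density. □

We can now prove the main result.

**Theorem 3.1** *Assume* (A1) *and* (A2).

(a) *Suppose that* (U) *holds, and let $f$ and $\psi$ be as in Sect. 1. For almost every $\theta\in\mathcal D$, the eigenvalues $\kappa_1(\theta),\dots,\kappa_n(\theta)$ of the matrix* (1) *lie in $[0,1]$ and do not depend on the multiplier. Every discretization satisfies* (10), *where*

$$\sum_{k=0}^nq_k(\theta)z^k=\prod_{j=1}^n\big(\kappa_j(\theta)+(1-\kappa_j(\theta))z\big).$$

*In particular, if $\theta$ has a density on $\mathcal D$, then $(\theta,s_N(\theta))$ converges in law to $(\theta,b_1+\dots+b_n)$. Given $\theta$, the $b_j$ are independent Bernoulli variables with means $1-\kappa_j(\theta)$.*

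(b) *Suppose that* (U) *fails. Then, with $\psi=0$, there are a positive definite quadratic $f$, a density for $\theta$, and two discretizations for which the laws of $s_N(\theta)$ converge to different limits. Both discretizations consist of meshes in $T$ with right-hand side errors tending uniformly to zero.*

*Proof* (a) The claims about the eigenvalues follow from Lemmas 2.2, 2.4 and 2.5, because $\Phi$ maps null sets to null sets. By Lemma 2.1, the multifunction $w\mapsto\{H(w,\lambda)\mid\lambda\in\Lambda(w)\}$ has closed graph and nonempty compact convex values. Its element of least Frobenius norm is therefore a measurable selection. Lemma 2.1 and (U) imply (8), and Proposition 3.1 applies.

(b) Apply Lemma 2.3 to $V(w,\beta)=\max_{\lambda\in\Lambda(w)}\int\beta\,d\lambda$, which is upper semicontinuous in $w$ by Lemma 2.1. We obtain a countable dense set $\mathcal B\subset C(T)$ such that, for almost every $w$ and each $\beta\in\mathcal B$, the maximum is attained at a unique measure $\lambda^\beta(w)$. Put $H^\beta(w)=H(w,\lambda^\beta(w))$.

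For these $w$, the weak\* closed convex hull of $\{\lambda^\beta(w)\mid\beta\in\mathcal B\}$ is $\Lambda(w)$, since the two sets have the same support function on $\mathcal B$. As (U) fails and $\mathcal B$ is countable, there are $\beta,\beta'\in\mathcal B$ such that

$$PH^\beta P\ne PH^{\beta'}P\quad\text{on a set of positive measure.}\tag{11}$$

We construct a discretization that selects $\lambda^\beta$. Choose a finite $1/N$-net in $T$ so fine that each $t\in T$ has a net point $t'$ with

$$|\beta(t)-\beta(t')|\le N^{-1},\qquad\sup_{\|x\|\le N}|g_t(x)-g_{t'}(x)|\le N^{-2}.$$

Impose $g_{t'}(x)+\beta(t')/N\le0$ at the net points. This is a discretization with $\hat T=T\times[0,1]$, and we regard its multipliers as measures on $T$.

Fix $w$, and let $e$ and $e_N$ be half the squared distances from $w$ to $C$ and $C_N$. Take $\lambda\in\Lambda(w)$ and $\lambda_N\in\Lambda_N(w)$. Each projection minimizes its Lagrangian. Hence, for large $N$,

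$$e_N\le e+\int\Big(g_t(X(w))+\frac{\beta(t)}N\Big)d\lambda_N\le e+\frac1N\int\beta\,d\lambda_N,$$

$$e\le e_N+\int g_t(X_N(w))\,d\lambda\le e_N-\frac1N\int\beta\,d\lambda+\frac{2\lambda(T)}{N^2}.$$

Adding these gives $\int\beta\,d\lambda\le\int\beta\,d\lambda_N+2\lambda(T)/N$. By Lemma 2.1, $\lambda_N\to\lambda^\beta(w)$ for almost every $w$. Thus $H^\beta$ is measurable, being an almost everywhere limit of measurable functions, and it satisfies (8). Proposition 3.1 applies to this discretization and to the one built from $\beta'$.

Take $\psi=0$ and $f(x)=\frac12\langle Ax,x\rangle$, with $A$ positive definite and rational. The solution is then unique and Lipschitz in $c$, so by (3) the map $\Phi$ is a bi-Lipschitz bijection. Moreover, $B=I$ and

$$\det M_z=\det\big(I-P+(zA+(z-1)H)P\big).$$

Suppose that, for every such $A$, the two discretizations have the same $q_0,\dots,q_n$ almost everywhere. Evaluating the resulting polynomial identity at $z=2$, we find for almost every $w$ that

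$$\det\big(I-P+(2A+H^\beta)P\big)=\det\big(I-P+(2A+H^{\beta'})P\big).\tag{12}$$

This holds for all rational positive definite $A$, and hence for all symmetric $A$.

Let a bar denote compression to the range of $P$. By block triangularity,

$$\det(I-P+ZP)=\det\bar P\,\det(\bar P^{-1}-I+\bar Z).$$

Given $\tau\in\mathbb R$, choose $A$ with $\bar P^{-1}-I+2\bar A+\bar H^\beta=\tau I$. Then (12) becomes $\det(\tau I)=\det(\tau I+\bar H^{\beta'}-\bar H^\beta)$. So the symmetric matrix $\bar H^{\beta'}-\bar H^\beta$ is nilpotent, hence zero, contrary to (11).

For some $A$ and $k$, one of the two functions $q_k$ therefore exceeds the other on a set of positive measure. Any density concentrated on that set proves (b). □

The first example can be checked by hand. It also shows that $C^2$ cannot be weakened to $C^{1,1}$.

*Example 3.1* Let $n=2$, $T=[-1,1]$, $f=\psi=0$ and

$$g_t(x)=tx_1-\tfrac12t^2+h(x_1-t)-x_2,$$

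where $h$ is even, $h(0)=0$ and $0\le h''\le\frac12$. Let $c$ have a density such that $c_2<0$ and $a=-c_1/c_2$ is uniform on $]-1,1[$. The solution is $(a,a^2/2)$, and its only active index is $a$.

On the uniform mesh of spacing $2/N$, the largest constraint is the one whose index $t$ is nearest to $x_1$. Its slope $t+h'(x_1-t)$ sweeps an interval of length $2h'(1/N)$ over a full cell. All other values of $a$ need two constraints. Hence

$$\mathbb P\{s_N=2\}=1-Nh'(1/N).\tag{13}$$

For $h(r)=\kappa r^2/2$, this equals $1-\kappa$, in agreement with the eigenvalues $\kappa$ and $0$ of $K$. Theorem 3.1 gives the same limit for every discretization.

For $h'(r)=r(2+\sin\log|r|)/8$, the constraints are $C^{1,1}$ and the multiplier is still unique, but (13) has no limit.

The next example has curved constraints, continua of active indices and nonunique multipliers.

*Example 3.2* Let $x$ be a real $d\times d$ matrix, so that $n=d^2$. Take $g_t(x)=\frac12(\|xt\|^2-1)$ for $t$ in the unit sphere of $\mathbb R^d$, let $f$ be half the squared Frobenius norm, and let $\psi=0$. The program projects $c$ onto the unit ball of the spectral norm.

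For $\lambda\in\Lambda(w)$, the matrix $Z=\int tt^{\mathsf T}d\lambda$ equals $X(w)^{\mathsf T}(w-X(w))$, and $H(w,\lambda)$ is right multiplication by $Z$. Thus (U) holds.

By orthogonal invariance, it suffices to compute $K$ at $c=\operatorname{diag}(\sigma_i)$, with distinct positive $\sigma_i\ne1$. Put $x_i=\min\{\sigma_i,1\}$. On the plane of the entries $(i,j)$ and $(j,i)$, the derivative $P$ multiplies the symmetric part by $(x_i-x_j)/(\sigma_i-\sigma_j)$ and the skew part by $(x_i+x_j)/(\sigma_i+\sigma_j)$. The matrix $K$ is $P$ followed by right multiplication by $\operatorname{diag}(\max\{\sigma_i,1\})$. On this plane its eigenvalues are $1$ and

$$0\ \ (\sigma_i,\sigma_j>1),\qquad\frac{\sigma_i(1-\sigma_j^2)}{\sigma_i^2-\sigma_j^2}\ \ (\sigma_i>1>\sigma_j),\qquad1\ \ (\sigma_i,\sigma_j<1).$$

On the entry $(i,i)$, the eigenvalue is $0$ if $\sigma_i>1$ and $1$ otherwise. If $r$ singular values exceed $1$, the conditional limit law for every discretization is therefore that of

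$$\frac{r(r+1)}2+\sum_{\sigma_i>1>\sigma_j}b_{ij},\qquad\mathbb E\,b_{ij}=\frac{(\sigma_i-1)(\sigma_i+\sigma_j^2)}{\sigma_i^2-\sigma_j^2},$$

where the $b_{ij}$ are independent Bernoulli variables.

## 4 Application to Lipschitz Stability under Convex Function Perturbations

We recall the setting of [1], without an abstract constraint set. For a fixed compact index set, the parameters are pairs $p=(F,g)$, where $F$ and all $g_t$ are finite convex functions and $g_t(x)$ is jointly continuous. The distance between $p$ and $p'$ is $\max\{\sigma(F,F'),\sup_t\sigma(g_t,g'_t)\}$, where

$$\sigma(F,F')=\sum_{j\ge1}2^{-j}\frac{\delta_j}{1+\delta_j},\qquad\delta_j=\sup_{\|x\|\le j}|F(x)-F'(x)|.$$

Let $\mathcal S(p)$ be the solution set. The map $\mathcal S$ is *pseudo-Lipschitz* at $(p,x^0)$ if $d(x,\mathcal S(p''))$ is at most a constant times the distance from $p'$ to $p''$, for all $p',p''$ near $p$ and all $x\in\mathcal S(p')$ near $x^0$. We call $p$ *Lipschitz stable* if it is solvable and this holds at each solution.

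The sufficiency part of the next lemma is [1, Theorem 3.1]. The converse is elementary; its linear counterpart is in [2, Theorem 16].

**Lemma 4.1** *Let $p$ satisfy the Slater condition and let $x^0\in\mathcal S(p)$. Then $\mathcal S$ is pseudo-Lipschitz at $(p,x^0)$ if and only if there is no relation*

$$q+\sum_{i=1}^k\lambda_iq_i=0,\qquad k<n,\tag{14}$$

*with $q\in\partial F(x^0)$, distinct active indices $t_i$, $q_i\in\partial g_{t_i}(x^0)$ and $\lambda_i\ge0$.*

*Proof* Only necessity needs proof. Suppose that (14) holds. Choose continuous functions $\chi_i$ with values in $[0,1]$, with $\chi_i(t_i)=1$, and with disjoint supports lying within distance $\varepsilon$ of the respective $t_i$. Define $p^\varepsilon$ by

$$F^\varepsilon=\max\{F-\varepsilon,\ F(x^0)+\langle q,\cdot-x^0\rangle\},$$

$$g_t^\varepsilon=\Big(1-\sum_i\chi_i(t)\Big)(g_t-\varepsilon)+\sum_i\chi_i(t)\max\{g_{t_i}-\varepsilon,\ \langle q_i,\cdot-x^0\rangle\}.$$

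Then $p^\varepsilon\to p$ as $\varepsilon\downarrow0$. Near $x^0$, each maximum equals its affine term and all $g_t-\varepsilon$ are negative.

Since $k<n$, we can take $x^1\ne x^0$ in this neighborhood with $x^1-x^0$ orthogonal to all $q_i$. By (14), both $x^0$ and $x^1$ solve $p^\varepsilon$. Adding $\delta\|\cdot-x^1\|$ to $F^\varepsilon$ makes $x^1$ the only solution. As $\delta\downarrow0$, this parameter tends to $p^\varepsilon$, while its solution stays at distance $\|x^1-x^0\|$ from $x^0\in\mathcal S(p^\varepsilon)$. Hence $\mathcal S$ is not pseudo-Lipschitz at $(p,x^0)$. □

**Theorem 4.1** *Assume* (A1), (A2) *and* (U), *and let $\psi$ be finite-valued. Let $\theta$ have a density concentrated on the parameters for which $(\mathrm{CSI})_\theta$ is solvable.*

(a) *For every discretization,*

$$\lim_{N\to\infty}\mathbb P\{\text{the program on }T_N\text{ is Lipschitz stable}\}=\mathbb E\det(I-K(\theta)).$$

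(b) *For every approximation, with finite or infinite index sets, the upper limit of these probabilities is at most $\mathbb E\det(I-K(\theta))$.*

(c) *Fix a discretization. For almost every $\theta\in\mathcal D$ with $0<\det(I-K(\theta))<1$, the program on $T_N$ is Lipschitz stable for infinitely many $N$ and fails to be so for infinitely many $N$.*

*Proof* Since $\psi$ is finite and the Slater condition holds, a program is solvable exactly when it has a KKT point. Thus $\theta\in\mathcal D$ almost surely. By Lemma 4.1, the program on $T_N$ is Lipschitz stable exactly when $s_N(\theta)=n$. Assertion (a) is therefore (10) with $k=n$.

For (b), fix $N$ and take finite subsets $T_{N,j}$ of $T_N$ converging to $T_N$. Let $\theta\in\mathcal D_N$. By Lemmas 2.1 and 2.4(b), the programs on $T_{N,j}$ have KKT points for large $j$. These points are bounded, and their cluster points are KKT points for $T_N$.

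A weak\* limit of measures supported on at most $n-1$ points is supported on at most $n-1$ points. Hence $s_N(\theta)=n$ implies $s_{N,j}(\theta)=n$ for all large $j$. By Lemma 2.4(a) and Fatou's lemma, we can choose $j(N)$ such that $T_{N,j(N)}$ is within $1/N$ of $T_N$ and

$$\mathbb P\{s_{N,j(N)}=n\}\ge\mathbb P\{s_N=n\}-1/N.$$

Now apply (a) to the discretization $(T_{N,j(N)})$.

For (c), fix $N_0$. On the set where $s_N=n$ for all $N\ge N_0$, (10) forces $q_n=1$ almost everywhere. On the set where $s_N\ne n$ for all $N\ge N_0$, it forces $q_n=0$ almost everywhere. Take the union over $N_0$ and recall that $q_n=\det(I-K)$. □

The $C^2$ closeness built into the notion of approximation is essential in (b). In Example 3.1 with $h(r)=\kappa r^2/2$ and $0<\kappa\le\frac12$, replace $h$ on the $N$th mesh by $\max\{h-h(2/N),0\}$. This changes the constraints uniformly by at most $2\kappa/N^2$. Each constraint becomes affine near its cell, and the probability of Lipschitz stability rises from $1-\kappa$ to $1$.

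## 5 Concluding Remarks

For convex constraint systems satisfying (A1) and (A2), condition (U) characterizes when the limit law of the support number is independent of the discretization for all objectives. Under (U), the limiting probability of Lipschitz stability is determined by the semi-infinite program and the law of its parameter, and no choice of mesh changes it. Theorem 4.1(c) shows that the averaging over parameters cannot in general be dropped.

We have not obtained a rate of convergence, nor a description of all limit laws when (U) fails. Meshes that adapt to the parameter, as in exchange methods, also lie outside these results.
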